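# Dual Adaptivity in Subquadratic Time: Logarithmic Regret on Every Interval without a Newton Step per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

A dual adaptive algorithm competes with the best fixed decision on every interval, without being told whether the losses there are convex, exp-concave or strongly convex. Its cost is dominated by the exp-concave case, for which published methods spend at least order $d^2$ operations per round in dimension $d$, even for static regret with a known modulus. We show that this cost is avoidable when the losses are arbitrary but fixed in advance. With high probability, our algorithm attains $O(\sqrt{\tau\log T})$, $O(\frac d\alpha\log\tau\log T)$ and $O(\frac1\lambda\log\tau\log T)$ regret on every interval of length $\tau$ for convex, $\alpha$-exp-concave and $\lambda$-strongly convex losses, respectively. Its static regret for exp-concave losses is $O(\frac d\alpha\log T)$. It uses $\widetilde O(d^{4/3}+d^{\omega-1})=\widetilde O(d^{1.372})$ amortized operations per round, where $\omega$ is the exponent of matrix multiplication, plus $O(\log^2T)$ first-order queries and Euclidean projections. The time bound holds for every horizon, with no additive start-up term, and requires neither smoothness nor low rank. The main idea is to replace Newton steps by very noisy sampled estimates and to convert the loss caused by the noise into growth of the preconditioner.

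**Keywords:** Online Convex Optimization, Adaptive Regret, Exponentially Concave Functions, Online Newton Step, Computational Complexity

## 1. Introduction

In online convex optimization (OCO), a learner picks a point $w_t$ from a convex set $\Omega\subset\mathbb R^d$ in each of $T$ rounds and then pays a convex loss $f_t(w_t)$ (Zinkevich, 2003). In a changing environment, one wants

$$\operatorname{Regret}(p,q)=\sum_{t=p}^q f_t(w_t)-\min_{u\in\Omega}\sum_{t=p}^q f_t(u)$$

to be small on every interval $[p,q]$, as a function of its length $\tau=q-p+1$ (Hazan and Seshadhri, 2009; Daniely et al., 2015). Zhang et al. (2021, 2025) obtained such guarantees for convex, exp-concave and strongly convex losses with one algorithm, and called this property *dual adaptivity*.

Zhang et al. (2025) close by asking about computational cost, specifically about the $O(\log^2T)$ projections made in each round. A larger cost sits inside their experts. Because any interval may turn out to be exp-concave, the learner must always run second-order methods such as the online Newton step (ONS) of Hazan et al. (2007). It therefore pays at least $d^2$ per round, whereas online gradient descent (OGD) pays $d$.

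Updating ONS only once every $n$ rounds multiplies its regret bound by $n$. A method that becomes fast only after a long start-up phase does not help either. Experts with lifetime $\tau$ are created every $\tau$ rounds, however large $T$ is, and for constant parameters the exp-concave rate already beats the convex rate at $\tau\approx d^2$. Dual adaptivity thus needs a second-order learner that is fast at *every* horizon.

We construct such a learner for oblivious adversaries. The resulting algorithm, Fast-UMA, retains all three regret bounds.

| Algorithm | Exp-concave regret | All intervals | Universal | Operations per round |
|---|---|---|---|---|
| ONS and its efficient variants | $d\log T$ | no | no | $d^2$ or more |
| MetaGrad, Maler | $d\log T$ | no | yes | $d^2$ or more |
| UMA2, UMA3 (Zhang et al., 2025) | $d\log\tau\log T$ | yes | yes | $d^2$ or more |
| **Fast-UMA** (randomized) | $d\log\tau\log T$; $d\log T$ if $p=1$ | yes | yes | $\widetilde O(d^{4/3}+d^{\omega-1})$, amortized |

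**Sampled Newton Steps.** We freeze the preconditioner for blocks of nearly $d$ rounds. The resulting excess regret is a sum of inner products between the gradient sums of siblings in a binary tree. We cancel these terms with corrections sampled from a precomputed pool of vectors. The noise in a correction can be far larger than its mean.

**Learning from the Noise.** Without smoothness, even zero-mean noise has a first-order price. We measure it by running two independent copies of the block. The copies also produce two affine lower bounds on the same losses, and their disagreement is slack in the regret analysis. We spend this slack on a change of variables whose log-determinant equals the price of the noise, up to a controlled error.

**Restarting through Adaptivity.** The change of variables is affordable only while the comparator is near the current center, which the learner cannot check. However, a comparator can move far away only by giving the learner a large negative regret. The analysis then switches to a younger expert. Adaptivity to intervals is therefore used even to prove our static regret bound.

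**Organization.** Section 2 discusses earlier work. Section 3 sets up the ensemble, and Section 4 gives the new expert and the main theorems. Section 5 contains the proofs, and Section 6 concludes.

## 2. Related Work

### 2.1 Static Regret

ONS has $O(\frac d\alpha\log T)$ regret for $\alpha$-exp-concave losses. Koren (2013) asked for faster methods, in the stochastic setting. Subsequent work reduced or removed the cost of Mahalanobis projections (Mhammedi and Gatmiry, 2023; Wang et al., 2025; *Online Newton Step without Mahalanobis Projections*, 2026). All these algorithms still use order $d^2$ operations per round. Sketched variants of ONS are cheaper, but their logarithmic regret requires approximately low-rank gradients (Luo et al., 2016).

Universal algorithms include MetaGrad (van Erven and Koolen, 2016), Maler (Wang et al., 2019), the strategy of Zhang et al. (2022), and the single learner of Yang et al. (2027). Each handles general exp-concave losses with full-matrix updates in every round.

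### 2.2 Adaptive Regret

The three interval rates are due to Hazan and Seshadhri (2009), Jun et al. (2017) and Zhang et al. (2018). Zhao et al. (2022) and Yang et al. (2024) reduce the number of projections in adaptive and universal ensembles, respectively. These savings are logarithmic in $T$, while ours is polynomial in $d$.

### 2.3 Related Techniques

Several of our ingredients have precedents.

- Sampled Newton steps and batched matrix updates are combined in the linear programming method of Cohen et al. (2019).
- Trees of noisy partial sums appear in Dwork et al. (2010), and clipped frame expansions in Lyubarskii and Vershynin (2010).
- Our stabilizer is a learner with almost no regret to zero (Kapralov and Panigrahy, 2011; Sani et al., 2014). We add it to the iterate as in Cutkosky (2019).
- Focus regions and restarts after negative regret come from bandit convex optimization (Hazan and Li, 2016; Bubeck et al., 2017).
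- Our matrix update resembles product-form quasi-Newton updates (Brodlie et al., 1973) and space dilation along subgradient differences (Shor, 1985).

## 3. The Meta-expert Framework

### 3.1 Preliminaries

**Assumption 1.** The set $\Omega$ is closed and convex, with diameter at most $D$.

**Assumption 2.** Each $f_t$ is convex and differentiable on $\Omega$, with $\|\nabla f_t(w)\|\le G$ there.

**Assumption 3.** The sequence $f_1,\dots,f_T$ does not depend on the learner's random choices.

The learner knows $G$, $D$, $T\ge2$ and a confidence level $\delta\in(0,1)$. It can compute the Euclidean projection $\Pi_\Omega$. After playing in round $t$, it can query values and gradients of $f_t$. We count exact real operations, including square roots, comparisons and draws of a random index.

Let $\omega>2$ be any constant such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations. The notation $\widetilde O$ hides powers of $\log(dT/\delta)$. We write $\|v\|_A^2=v^\top Av$ and $[s]_c=\max\{-c,\min\{s,c\}\}$.

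A function $f$ is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave, and $\lambda$-strongly convex if $f-\frac\lambda2\|\cdot\|^2$ is convex. Except in the statement of Theorem 1, we translate and rescale so that $0\in\Omega$ and $G=D=1$. This replaces $\alpha$ by $\alpha GD$ and $\lambda$ by $\lambda D/G$, and divides the regret by $GD$.

**Lemma 1** (Hazan et al., 2007, Lemma 3). *If $f_t$ is $\alpha$-exp-concave and $\beta=\frac14\min\{\frac14,\alpha\}$, then for all $u,w\in\Omega$,*

$$f_t(w)-f_t(u)\le\langle\nabla f_t(w),w-u\rangle-\beta\langle\nabla f_t(w),w-u\rangle^2.$$

We handle points outside $\Omega$ by the conversion of Cutkosky (2020). For $z\in\mathbb R^d$ and $w=\Pi_\Omega(z)$, define

$$\widetilde\nabla_t(z)=\nabla f_t(w)+\frac{\max\{0,-\langle\nabla f_t(w),z-w\rangle\}}{\|z-w\|^2}(z-w),$$

omitting the second term when $z=w$. The following property is also used by Wang et al. (2025).

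**Lemma 2.** *We have $\|\widetilde\nabla_t(z)\|\le1$. If $f_t$ is $\alpha$-exp-concave and $\|z\|\le4$, then for all $u\in\Omega$,*

$$f_t(\Pi_\Omega(z))-f_t(u)\le\langle\widetilde\nabla_t(z),z-u\rangle-\beta\langle\widetilde\nabla_t(z),z-u\rangle^2.$$

Finally, for a sufficiently large absolute constant $C_0$, set

$$L=\lceil C_0\ln(2dT/\delta)\rceil,\qquad \rho=L^{-2},\qquad \varepsilon=L^{-18},\qquad N=dL^6.$$

The block length $n=2^h$ is the largest power of two not exceeding $\max\{1,\varepsilon d\}$. Note that $h+1\le L$.

### 3.2 The Ensemble

The ensemble follows the design of Zhang et al. (2025): sleeping experts work on the original losses and are combined through linearized losses. For the meta-algorithm, Prod with a fixed rate for each expert suffices (Gaillard et al., 2014).

**Intervals and Experts.** For $0\le k\le\lceil\log_2T\rceil$, the intervals of order $k$ are the nonempty sets $[(j-1)2^k+1,j2^k]\cap[T]$. For each such interval and each rate

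$$\eta\in\mathcal P=\{2^{-j}:9\le j\le9+\lceil\log_2T\rceil\},$$

we run the following experts during that interval:

- projected OGD, with step size $1/(\eta s)$ in its $s$-th round;
- if $2^k\ge n$, the sampled Newton step (SNS) of Section 4, with parameter $\eta$.

There are at most $16T^2$ experts, of which $O(\log^2T)$ are active at any time.

> **Algorithm 1: Fast-UMA.** Each expert $E$ has its rate $\eta_E$ and starts with weight $W_E=1$. In round $t$:
> 1. Collect the points $w_{t,E}\in\Omega$ of the active experts.
> 2. Play $w_t=\sum_E\eta_EW_Ew_{t,E}\big/\sum_E\eta_EW_E$, summing over active experts.
> 3. For each active expert, compute $r_{t,E}=\langle\nabla f_t(w_t),w_t-w_{t,E}\rangle$, multiply $W_E$ by $1+\eta_Er_{t,E}$, and let $E$ query $f_t$.

**Lemma 3.** *On every initial segment of the lifetime of an expert $E$,*

$$\sum_t\big(r_{t,E}-\eta_Er_{t,E}^2\big)\le\frac{\ln(16T^2)}{\eta_E}.$$

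## 4. A Universal Algorithm with Subquadratic Running Time

An SNS expert divides its lifetime into blocks of $n$ rounds. Its state consists of a center $x$ with $\|x\|\le2$ and a matrix $Q\succeq0$. Initially $x=0$ and $Q=dI$, and the state changes only between blocks. Write

$$A=dI+Q,\qquad \langle a,b\rangle_*=a^\top A^{-1}b,\qquad \|a\|_*^2=\langle a,a\rangle_*\le\|a\|^2/d.$$

### 4.1 Sampled Newton Steps within a Block

Arrange the rounds of the block as the leaves of a complete binary tree. A node $J$ at level $k$ is a set of $2^k$ consecutive rounds. If $J$ is a right child, we call it a *right node* and denote its left sibling by $J^-$. Right nodes exist only when $n\ge2$, in which case $n\le\varepsilon d$.

The expert runs two copies $i=1,2$ of the procedure below. In round $t$, copy $i$ chooses a point $z_t^i$ and sets

$$w_t^i=\Pi_\Omega(z_t^i),\qquad g_t^i=\eta\widetilde\nabla_t(z_t^i).$$

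Let $S_J^i=\sum_{t\in J}g_t^i$. Call $J$ *calm* for copy $i$ if $\|S_J^i\|\le6L\sqrt{|J|}$. Put $\bar S_J^i=S_J^i$ in that case, and $\bar S_J^i=0$ otherwise.

**The Pool.** At the start of the block, compute a square matrix $R$ with $RR^\top=A^{-1}$. Draw independent uniform vectors $\sigma_1,\dots,\sigma_N\in\{\pm1\}^d$ and compute $a_j=R\sigma_j$. Then $\|a_j\|_A=\sqrt d$ and $\|a_j\|\le1$. The two copies share this pool.

**Corrections.** For a right node $J$ at level $k$, define

$$\gamma_k=6-\frac{2k}L,\qquad c_J=6L^2\sqrt{|J|/d},\qquad m_J=\big\lceil|J|^{3/2}/\varepsilon\big\rceil.$$

When $J$ begins, copy $i$ draws its own fresh indices $j_1,\dots,j_{m_J}$, independently and uniformly from $[N]$. It computes

$$y_J^i=-\frac{\gamma_k}{m_J}\sum_{l=1}^{m_J}\big[\langle a_{j_l},\bar S_{J^-}^i\rangle\big]_{c_J}\,a_{j_l}.\tag{1}$$

This is an estimate of $-\gamma_kA^{-1}\bar S_{J^-}^i$. Let $\bar y_J^i$ be its mean over the fresh indices, and let $\xi_J^i=y_J^i-\bar y_J^i$ be its noise.

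**Stabilizers.** A node that is not calm is too expensive to sample, but a first-order learner can profit from it. On every node $J$, copy $i$ runs OGD over the unit ball on the losses $\langle g_t^i,\cdot\rangle$, starting at zero with step size $|J|^{-1/2}$. Call the iterates $o_t$. Starting from $B_t=e^{-L}$ in the first round of $J$, set

$$e_{t,J}^i=\frac{B_t}{1+B_t}\cdot\frac{o_t}L,\qquad B_{t+1}=B_t\Big(1-\frac{\langle g_t^i,o_t\rangle}{2\sqrt{|J|}}\Big).\tag{2}$$

The point chosen by copy $i$ is

$$z_t^i=x+\sum_{J\ni t}e_{t,J}^i+\sum_{\text{right }J\ni t}y_J^i.\tag{3}$$

Since $\|e_{t,J}^i\|\le1/L$ and $\|y_J^i\|\le6c_J\le1/L$, we always have $\|z_t^i\|\le4$.

### 4.2 Learning from the Noise between Blocks

Define the affine functions $\ell_t^i(u)=\eta f_t(w_t^i)+\langle g_t^i,u-z_t^i\rangle$. For each right node, we record how the two copies differ:

$$\zeta_J=\xi_J^1-\xi_J^2,\qquad \Delta_J=S_J^1-S_J^2,\qquad \Lambda_J(u)=\sum_{t\in J}\big(\ell_t^1(u)-\ell_t^2(u)\big).$$

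Thus $\Lambda_J(u)=\Lambda_J(x)+\langle\Delta_J,u-x\rangle$. Let $\mathcal C$ be the set of right nodes that are calm for both copies, and put

$$\theta_J=[\Lambda_J(x)]_{1/(4L)},\qquad \mathcal H=\{J\in\mathcal C:|\Lambda_J(x)|\le1/(4L)\}.$$

At the end of the block, we compute the minimizer $\tilde x\in\mathbb R^d$ of the quadratic

$$\begin{aligned}\Psi(u)={}&\frac d2\|u-x\|^2+\frac12\Big\|u-x+\sum_{J\in\mathcal H}\Lambda_J(u)\zeta_J\Big\|_Q^2+\sum_{J\in\mathcal C}\theta_J\Lambda_J(u)\\&+\sum_{i,t}\Big(\langle g_t^i,u-x\rangle+16\langle g_t^i,u-z_t^i\rangle^2\Big).\end{aligned}\tag{4}$$

Without the terms involving $\Lambda_J$, this would be a batched ONS update. The Hessian of $\Psi$ is $A^+=dI+Q^+$, where

$$Q^+=(I+M)Q(I+M)^\top+32\sum_{i,t}g_t^i(g_t^i)^\top,\qquad M=\sum_{J\in\mathcal H}\Delta_J\zeta_J^\top.\tag{5}$$

If $\|\tilde x\|\le2$, set $x^+=\tilde x$. Otherwise set

$$x^+=(A^++\mu I)^{-1}A^+\tilde x,\tag{6}$$

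using the first $\mu\in\{d,2d,4d,\dots\}$ for which this vector has norm at most $2$.

> **Algorithm 2: SNS with parameter $\eta$.** Start with $(x,Q)=(0,dI)$. For each block:
> 1. Generate the pool.
> 2. In each round, form $z_t^1,z_t^2$ by (1)–(3) and output $(w_t^1+w_t^2)/2$. Then query the value and gradient of $f_t$ at $w_t^1$ and $w_t^2$.
> 3. After the block, compute the means $\bar y_J^i$ and replace $(x,Q)$ by $(x^+,Q^+)$ from (4)–(6).

### 4.3 Theoretical Guarantees

**Theorem 1.** *Under Assumptions 1–3, Fast-UMA satisfies the following bounds on all intervals $[p,q]\subseteq[T]$, where $\tau=q-p+1$ and all hidden constants are absolute.*

*For general convex losses,*

$$\operatorname{Regret}(p,q)=O\big(GD\sqrt{\tau\log T}\big).$$

*If $f_p,\dots,f_q$ are $\lambda$-strongly convex,*

$$\operatorname{Regret}(p,q)=O\Big(\Big(GD+\frac{G^2}\lambda\Big)\log T\,\log(2\tau)\Big).$$

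*With probability at least $1-\delta$, simultaneously for all $p,q,\alpha$ such that $f_p,\dots,f_q$ are $\alpha$-exp-concave,*

$$\operatorname{Regret}(p,q)=O\Big(\Big(GD+\frac1\alpha\Big)\Big(d\log T+\log\frac1\delta\Big)\log(2\tau)\Big).$$

*When $p=1$, the last two bounds hold without the factor $\log(2\tau)$.*

**Theorem 2.** *For every $d$, every $T$ and every outcome of its random choices, Fast-UMA uses*

$$\widetilde O\big((d^{4/3}+d^{\omega-1})\,T\big)$$

*operations and stores $\widetilde O(d^2)$ numbers. In each round, it makes $O(\log^2T)$ value and gradient queries and $O(\log^2T)$ Euclidean projections.*

**Remark 1.** With $\delta=1/T$, Theorem 1 matches the three rates of UMA2 and UMA3. Each bound assumes curvature only inside $[p,q]$, so the type and modulus may change over time. Taking $[p,q]=[1,T]$ recovers the regret bound of ONS.

**Remark 2.** The published bound of Alman et al. (2025) allows $\omega=2.372$, giving $\widetilde O(d^{1.372})$ operations per round. A recent preprint bounds the matrix multiplication exponent by $9/4$ (OpenAI, 2026), which gives $\widetilde O(d^{4/3})$. Our proofs do not depend on that preprint. Strassen's algorithm already gives $\widetilde O(d^{1.81})$.

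**Remark 3.** Unlike the deterministic algorithms of Zhang et al. (2025), ours needs Assumption 3 for the exp-concave bound, and it uses function values and the horizon. The hidden powers of $L$ are large. The result concerns asymptotic complexity, and we make no claim of practical speed.

## 5. Analysis

Numerical inequalities involving $L$ hold because $C_0$ is large. We say that $u$ is *in focus* for a state $(x,Q)$ if $\|u-x\|_A\le L\sqrt d$. Every $u\in\Omega$ is in focus for the initial state.

### 5.1 Proof of Theorem 1

We begin with the guarantee of a single SNS expert.

**Lemma 4.** *Fix a set $\mathcal U\subset\Omega$ of at most $T^2$ points. With probability at least $1-\delta$, the following holds for every SNS expert $E$, every $u\in\mathcal U$ and every $b$. Suppose that $E$ completes $b$ blocks, that their losses are $\alpha$-exp-concave with $\eta_E\le\beta/32$, and that $u$ is in focus at the start of each of them. Then, over these blocks,*

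$$2\eta_E\sum_t\big(f_t(w_{t,E})-f_t(u)\big)\le H_0-\tfrac12\|u-x\|_A^2,$$

*where $x,A$ are taken after block $b$, and $H_0=1+d+d\ln(1+2T)+2\ln(64T^2/\delta)$.*

**Covering an interval.** From a starting round $t$, select the interval of highest order that begins at $t$. Follow it until it expires or the target interval ends, and repeat. After an expiry, the next selected interval has strictly higher order. A target of length at most $\tau$ is therefore covered by at most $1+\log_2\tau$ pieces. Each piece is an initial segment of a lifetime, and the lengths of all pieces but the last grow geometrically. If the starting round is $1$, there is only one piece.

**Exp-concave losses.** Let $\mathcal U$ contain one best comparator for each interval. This set is deterministic by Assumption 3. Work on the event of Lemma 4, and fix $[p,q]$ and its comparator $u$.

Choose $\eta\in\mathcal P$ with $\beta/64<\eta\le\beta/32$. If there is none, then $1/\beta>T$, and the trivial bound $\tau$ suffices. Discard fewer than $n$ rounds at each end of $[p,q]$ so that only complete blocks remain. The discarded rounds cost at most $2d$.

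Cover the remainder as above, using SNS experts of rate $\eta$, with one modification. If a block ends with $u$ out of focus for the current expert, end the piece there and start the covering afresh. Call this a *restart*, and call the pieces between consecutive restarts a *run*.

By Lemmas 1, 3 and 4, every piece satisfies

$$2\eta\sum_t\big(f_t(w_t)-f_t(u)\big)\le H-\tfrac12\|u-x\|_A^2,\qquad H=H_0+2\ln(16T^2).\tag{7}$$

A piece that ends in a restart contributes a negative term of magnitude at least

$$\tfrac12dL^2\ge H(1+\log_2T).$$

This cancels all the terms $H$ in the *next* run. When we sum (7), only the terms $H$ of the first run remain. Hence

$$\operatorname{Regret}(p,q)\le2d+\frac{H(1+\log_2\tau)}{2\eta}.$$

If $p=1$, the first run has one piece, and the factor $1+\log_2\tau$ disappears.

**Convex and strongly convex losses.** Allow $\lambda=0$ for convex losses. The usual telescoping argument bounds the regret of the OGD expert over its first $s$ rounds by

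$$\frac s2\max\{\eta-\lambda,0\}+\frac{1+\ln s}{2\eta}.$$

Also, $f_t(w_t)-f_t(w_{t,E})\le r_{t,E}-\frac\lambda2r_{t,E}^2$ and $|r_{t,E}|\le1$. By Lemma 3, a piece of length $s$ therefore has regret $O(\eta s+\eta^{-1}\log T)$. If $\eta\le\lambda/2$, it has regret $O(\eta^{-1}\log T)$.

For strongly convex losses, take $\eta\in\mathcal P$ within a factor of two of $2^{-9}\min\{\lambda,1\}$. The case $\lambda<1/T$ is trivial. Summing over the pieces proves the claim.

For convex losses and $s>\ln T$, take $\eta$ within a factor of two of $2^{-9}\sqrt{(\ln T)/s}$. For smaller $s$, use the trivial bound. Each piece costs $O(\sqrt{s\log T})$, and geometric growth gives a total of $O(\sqrt{\tau\log T})$. Undoing the normalization completes the proof. ∎

### 5.2 Proof of Lemma 4

For one block, define

$$V^i=\sum_{\text{all }J}\|S_J^i\|_*^2,\qquad X^i=\sum_{\text{right }J}\langle S_J^{3-i},\xi_J^i\rangle,\qquad V=V^1+V^2,\qquad X=X^1+X^2.$$

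We use two probabilistic lemmas and one deterministic lemma.

**Lemma 5.** *Fix $u\in\Omega$ and condition on the history before a block. With probability at least $1-e^{-L/2}$, the following hold for both copies, all right nodes $J$ and all real coefficients $(b_J)$:*

$$\|\bar y_J^i+\gamma_kA^{-1}\bar S_{J^-}^i\|_A\le6\rho\|\bar S_{J^-}^i\|_*,\quad\text{where }|J|=2^k,\tag{8}$$

$$\Big\|\sum_{\text{right }J}b_J\zeta_J\Big\|_A^2\le\rho^2\sum_{\text{right }J}\frac{b_J^2}{\sqrt{|J|}},\tag{9}$$

$$|\zeta_J^\top Q(u-x)|\le\rho\quad\text{if }u\text{ is in focus}.\tag{10}$$

**Lemma 6.** *Conditionally on the history before a block, $\mathbb E\exp\big(X^i-V^{3-i}/(2L)\big)\le1$ for $i=1,2$.*

**Lemma 7.** *Suppose that the losses of a block are $\alpha$-exp-concave, $\eta\le\beta/32$, $Q\succ0$, the point $u\in\Omega$ is in focus, and (8)–(10) hold. Then $Q^+\succ0$ and*

$$\begin{aligned}\eta\sum_{i,t}\big(f_t(w_t^i)-f_t(u)\big)\le{}&\tfrac12\|u-x\|_A^2-\tfrac12\|u-x^+\|_{A^+}^2+\tfrac12\ln\frac{\det Q^+}{\det Q}\\&+X-\frac V{2L}+2ne^{-L}.\end{aligned}$$

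Take a union bound over experts, blocks and points of $\mathcal U$. The conclusion of Lemma 5 fails somewhere with probability at most $16T^5e^{-L/2}\le\delta/2$.

For each expert and each $i$, the products over blocks of the variables in Lemma 6 form a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/2$, all partial sums of $X-V/(2L)$ for all experts are at most $2\ln(64T^2/\delta)$.

It remains to bound the determinant. Inequality (9) gives $\|\zeta_J\|_Q\le\rho$, so (5) implies

$$\sqrt{\|Q^+\|}\le\sqrt{\|Q\|}+\sum_{J\in\mathcal H}\|\Delta_J\|\,\|\zeta_J\|_Q+8\eta\sqrt n\le\sqrt{\|Q\|}+2n.\tag{11}$$

Thus $\sqrt{\|Q\|}\le\sqrt d+2T$ throughout, and $\frac12\ln\det(Q/d)\le d\ln(1+2T)$.

Now sum Lemma 7 over the blocks. The initial distance term is at most $d$, and $2Te^{-L}\le1$. Convexity gives $2f_t(w_{t,E})\le f_t(w_t^1)+f_t(w_t^2)$, which finishes the proof. ∎

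### 5.3 Proof of Lemma 7

Let

$$V_k=\sum_i\sum_{|J|=2^k}\|S_J^i\|_*^2,\qquad U=\sum_i\sum_{J\text{ not calm for }i}\|S_J^i\|,\qquad \Theta=\sum_{J\in\mathcal C}\theta_J^2,\qquad S=\sum_{i,t}g_t^i.$$

Then $V=\sum_{k=0}^hV_k$ and $\|S\|_*^2\le2V_h$. The stabilizers provide a negative multiple of $U$.

**Lemma 8.** *In every block, $\sum_{i,t}\sum_{J\ni t}\langle g_t^i,e_{t,J}^i\rangle\le2ne^{-L}-U/(2L)$.*

For $J\in\mathcal C$, we have $\|\Delta_J\|\le12L\sqrt{|J|}$. Since $n\le\varepsilon d$ whenever right nodes exist,

$$\sum_{J\in\mathcal C}\|\Delta_J\|_*^2\le144L^3\varepsilon\le\rho^2.\tag{12}$$

**Step 1: the slack pays for the change of variables.** Let $v=u-x$, $\Gamma_t^i=\eta f_t(u)-\ell_t^i(u)$ and $\Gamma=\sum_{i,t}\Gamma_t^i$. Lemma 2 gives

$$\Gamma_t^i\ge32\langle g_t^i,u-z_t^i\rangle^2\ge0.\tag{13}$$

Therefore $|\ell_t^1(u)-\ell_t^2(u)|\le\Gamma_t^1+\Gamma_t^2$. Each round lies in at most $h\le L$ right nodes, so $\sum_{J\in\mathcal C}|\Lambda_J(u)|\le L\Gamma$.

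For $J\in\mathcal H$, the bound $\|v\|\le3$ gives $|\Lambda_J(u)|\le37L\sqrt{|J|}$. Expanding the square and applying (10) and (9), we obtain

$$\begin{aligned}\frac12\Big\|v+\sum_{\mathcal H}\Lambda_J(u)\zeta_J\Big\|_Q^2+\sum_{\mathcal C}\theta_J\Lambda_J(u)&\le\frac12\|v\|_Q^2+\Big(\rho+\frac{37L\rho^2}2+\frac1{4L}\Big)\sum_{\mathcal C}|\Lambda_J(u)|\\&\le\frac12\|v\|_Q^2+\frac\Gamma2.\end{aligned}$$

By (13), the squared terms in the second line of (4) total at most $\Gamma/2$. Hence $\Psi(u)\le\frac12\|v\|_A^2+\langle S,v\rangle+\Gamma$. Since $\eta(f_t(w_t^i)-f_t(u))=\langle g_t^i,z_t^i-u\rangle-\Gamma_t^i$, it follows that

$$\eta\sum_{i,t}\big(f_t(w_t^i)-f_t(u)\big)\le\sum_{i,t}\langle g_t^i,z_t^i-x\rangle+\tfrac12\|u-x\|_A^2-\Psi(u).\tag{14}$$

**Step 2: a lower bound on $\Psi$.** Let $v'\in\mathbb R^d$ be arbitrary. We have $\Lambda_J(x)=\theta_J$ on $\mathcal H$, and $\theta_J\Lambda_J(x)\ge\theta_J^2$ on $\mathcal C$. By (9) and (12),

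$$\Big\|\sum_{\mathcal H}\Lambda_J(x+v')\zeta_J\Big\|_A\le\rho\sqrt\Theta+\rho^2\|v'\|_A,\qquad \sum_{\mathcal C}\theta_J\Lambda_J(x+v')\ge\Theta-\rho\sqrt\Theta\,\|v'\|_A.$$

Dropping nonnegative squares in (4) gives

$$\begin{aligned}\Psi(x+v')&\ge(\tfrac12-\rho^2)\|v'\|_A^2-2\rho\sqrt\Theta\,\|v'\|_A+\Theta+\langle S,v'\rangle\\&\ge\tfrac14\|v'\|_A^2+\langle S,v'\rangle+\tfrac12\Theta\ \ge\ \tfrac12\Theta-2V_h.\end{aligned}$$

Suppose that (6) is used, and work in an eigenbasis of $A^+\succeq dI$. The first trial shrinks each coordinate of $\tilde x$ by a factor of at most two, and so does each doubling of $\mu$. Hence $\|x^+\|>1$. The identity $A^+(x^+-\tilde x)+\mu x^+=0$ shows that $x^+$ is the $A^+$-projection of $\tilde x$ onto the ball of radius $\|x^+\|$, which contains $u$.

In either case, $\|u-x^+\|_{A^+}\le\|u-\tilde x\|_{A^+}$. Consequently,

$$\Psi(u)=\Psi(\tilde x)+\tfrac12\|u-\tilde x\|_{A^+}^2\ge\tfrac12\Theta-2V_h+\tfrac12\|u-x^+\|_{A^+}^2.\tag{15}$$

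**Step 3: the mean corrections cancel the cost of batching.** By (8), each right node at level $k$ satisfies

$$\langle S_J^i,\bar y_J^i\rangle\le-\gamma_k\langle S_J^i,S_{J^-}^i\rangle_*+6\|S_J^i\|_*\big(\|S_{J^-}^i-\bar S_{J^-}^i\|_*+\rho\|S_{J^-}^i\|_*\big).$$

Every node sum has Euclidean norm at most $n$, so

$$\sum_i\sum_{\text{right }J}\|S_{J^-}^i-\bar S_{J^-}^i\|_*^2\le\varepsilon U\le\rho^2U.$$

By Cauchy–Schwarz, the error terms total at most $6\rho\sqrt{VU}+3\rho V\le6\rho V+3\rho U$.

The sibling inner products at level $k$ sum to $(V_{k+1}-V_k)/2$. Summation by parts and $\gamma_h\ge4$ give

$$-\sum_{k<h}\frac{\gamma_k}2(V_{k+1}-V_k)=3V_0-\frac{\gamma_h}2V_h-\frac1L\sum_{k=1}^hV_k\le4V_0-2V_h-\frac VL.$$

Therefore

$$\sum_i\sum_{\text{right }J}\langle S_J^i,\bar y_J^i\rangle\le4V_0-2V_h-\frac VL+6\rho V+3\rho U.\tag{16}$$

**Step 4: the price of the noise is a trace.** Expanding $\langle\Delta_J,\zeta_J\rangle$ shows that

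$$\sum_i\sum_{\text{right }J}\langle S_J^i,\xi_J^i\rangle=X+\sum_{\text{right }J}\langle\Delta_J,\zeta_J\rangle.$$

By (9), $\|\zeta_J\|\le\|\zeta_J\|_A\le\rho$. We split the last sum into three parts.

- The nodes in $\mathcal H$ contribute exactly $\operatorname{tr}M$.
- A node in $\mathcal C\setminus\mathcal H$ has $|\theta_J|=1/(4L)$. By (12), it contributes at most $\rho^2\le\theta_J^2/2$.
- A node outside $\mathcal C$ contributes at most $2\rho\max_i\|S_J^i\|$, and this maximum is one of the terms of $U$.

Thus

$$\sum_i\sum_{\text{right }J}\langle S_J^i,\xi_J^i\rangle\le X+\operatorname{tr}M+\tfrac12\Theta+2\rho U.\tag{17}$$

**Step 5: the determinant pays for the trace.** Let $\widetilde M=A^{-1/2}MA^{1/2}$. By (9), the matrix with columns $A^{1/2}\zeta_J$ has operator norm at most $\rho$. Together with (12), this gives

$$\|\widetilde M\|_F^2\le\rho^2\sum_{\mathcal H}\|\Delta_J\|_*^2\le\min\{\rho^4,\,2\rho^2V\}.$$

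Since $|\operatorname{tr}\widetilde M^j|\le\|\widetilde M\|_F^j$ for $j\ge2$, the power series of the logarithm yields

$$\ln\det(I+M)\ge\operatorname{tr}M-\|\widetilde M\|_F^2.$$

Moreover, $Q'=(I+M)Q(I+M)^\top$ satisfies $0\prec Q'\preceq(1+\rho^2)^2A\preceq2A$. Hence $Q^+\succ0$ and

$$\frac{\det Q^+}{\det Q'}\ge1+32\sum_{i,t}(g_t^i)^\top(Q')^{-1}g_t^i\ge1+16V_0.$$

We have $V_0\le2n\eta^2/d\le1/16$, so $\frac12\ln(1+16V_0)\ge4V_0$. It follows that

$$\operatorname{tr}M+4V_0\le\tfrac12\ln\frac{\det Q^+}{\det Q}+2\rho^2V.\tag{18}$$

**Combining the steps.** By (3), the first sum on the right of (14) is bounded by adding Lemma 8, (16) and (17). Substitute (15) and (18). The terms in $\Theta$ and $V_h$ cancel. The coefficient of $U$ is $5\rho-1/(2L)\le0$, and that of $V$ is $6\rho+2\rho^2-1/L\le-1/(2L)$. This proves the lemma. ∎

### 5.4 Proof of Lemma 5

Besides Hoeffding's inequality, we use two published results.

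- **Sample covariance** (Vershynin, 2018, Theorem 4.6.1). Let $Z$ be a $d\times N$ matrix of independent uniform signs, with $N\ge d+L$. With probability at least $1-2e^{-L}$, we have $\|ZZ^\top/N-I\|\le C\sqrt{(d+L)/N}$, for an absolute constant $C$.
- **Matrix Freedman inequality** (Tropp, 2011, Corollary 1.3). Let $Y_l$ be $d_1\times d_2$ martingale differences with $\|Y_l\|\le r$. Suppose that both $\sum_l\mathbb E_{l-1}Y_lY_l^\top$ and $\sum_l\mathbb E_{l-1}Y_l^\top Y_l$ have norm at most $\nu$ almost surely. Then
$$\Pr\Big(\Big\|\sum_lY_l\Big\|\ge s\Big)\le(d_1+d_2)\exp\Big(-\frac{s^2/2}{\nu+rs/3}\Big).$$

**Proof of (8).** Let $Z$ have columns $\sigma_j$. With probability at least $1-2e^{-L}$, we have $\|ZZ^\top/N-I\|\le\rho/2$, and hence $\|Z\|\le\sqrt{2N}$. Define

$$F(b)=\Big(\sum_{j=1}^N\max\{|\langle\sigma_j,b\rangle|-L,\,0\}^2\Big)^{1/2}.$$

For a fixed unit vector $b$, the sub-Gaussian bound $\mathbb Ee^{\langle\sigma_j,b\rangle^2/4}\le\sqrt2$ gives

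$$\mathbb Ee^{F(b)^2/4}\le(1+\sqrt2e^{-L^2/4})^N\le e.$$

Take a $(\rho/8)$-net of the unit sphere with at most $(24/\rho)^d$ points. By Markov's inequality, with probability at least $1-e^{-L}$, all net points satisfy

$$F^2\le4\big(1+L+d\ln(24/\rho)\big)\le12dL.$$

As $F$ is $\|Z\|$-Lipschitz, on the whole sphere we get $F\le\sqrt{12dL}+\sqrt{2N}\rho/8\le\rho\sqrt N/4$. Hence, for *every* vector $b$ and every $c\ge L\|b\|$,

$$\Big\|\frac1N\sum_j[\langle\sigma_j,b\rangle]_c\,\sigma_j-b\Big\|\le\frac\rho2\|b\|+\frac{\|Z\|}N\cdot\frac{\rho\sqrt N}4\|b\|\le\rho\|b\|.$$

Apply this to $b=R^\top\bar S_{J^-}^i$, whose norm is $\|\bar S_{J^-}^i\|_*\le c_J/L$. This proves (8). Uniformity in $b$ allows the gradients to depend on the pool.

**Proof of (9).** Put $\kappa=36L^{-7}$. Our parameters satisfy

$$\frac{6|J|^{1/4}c_J}{m_J}\le\frac\kappa{\sqrt{dm_J}}.\tag{19}$$

Condition on a pool with $ZZ^\top/N\preceq2I$. Let $\Xi^i$ be the matrix with columns $|J|^{1/4}R^{-1}\xi_J^i$, indexed by the fewer than $d$ right nodes.

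Reveal the indices of copy $i$ in chronological order. Each draw adds a martingale difference to one column of $\Xi^i$. Before centering, it is a multiple of some $\sigma_j$, with coefficient at most $\kappa/\sqrt{dm_J}$ in absolute value. Therefore

$$\|Y_l\|\le2\kappa,\qquad \sum_l\mathbb E_{l-1}Y_lY_l^\top\preceq\sum_{\text{right }J}\frac{2\kappa^2}dI\preceq2\kappa^2I,\qquad \sum_l\mathbb E_{l-1}Y_l^\top Y_l\preceq\kappa^2I.$$

Freedman's inequality gives $\|\Xi^i\|\le4L\kappa$, except with probability $2de^{-L}$. When this holds for both copies, $\|\Xi^1-\Xi^2\|\le8L\kappa\le\rho$, which is (9).

**Proof of (10).** The vector $b=R^\top Q(u-x)$ is determined before the pool is drawn. Since $Q$ and $A$ commute and $0\preceq Q\preceq A$, being in focus implies $\|b\|\le\|u-x\|_A\le L\sqrt d$. Except with probability $2Ne^{-L^2/2}$, all $j$ satisfy $|\langle\sigma_j,b\rangle|\le L^2\sqrt d$.

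Condition on such a pool and on the history before $J$. Then $(\xi_J^i)^\top Q(u-x)$ is a centered sum of $m_J$ independent terms. By (19), each term has absolute value at most $\kappa L^2/\sqrt{m_J}$ before centering. Hoeffding's inequality bounds the absolute value of the sum by $\kappa L^3\le\rho/2$, except with probability $2e^{-L^2/2}$.

The total failure probability is at most $(3+4d)e^{-L}+(2N+4d)e^{-L^2/2}\le e^{-L/2}$. ∎

### 5.5 Proof of Lemma 6

Condition also on the pool. By Assumption 3, the run of each copy within the block is a function of its own indices alone. The two runs are thus independent. We may condition on the entire run of copy $3-i$ and treat all $S_J^{3-i}$ as constants.

Now $X^i$ is a martingale in the indices of copy $i$. We have $|\langle a_j,S_J^{3-i}\rangle|\le\sqrt d\,\|S_J^{3-i}\|_*$. By (19), each draw at node $J$ therefore contributes at most $\kappa\|S_J^{3-i}\|_*/\sqrt{m_J}$ in absolute value before centering. Applying Hoeffding's lemma draw by draw gives

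$$\mathbb E\,e^{X^i}\le\exp\big(\kappa^2V^{3-i}/2\big)\le\exp\big(V^{3-i}/(2L)\big).$$

Divide by the right side and average over the extra conditioning. ∎

### 5.6 Proofs of Lemmas 2, 3 and 8

**Lemma 2.** Write $g=\widetilde\nabla_t(z)$ and $w=\Pi_\Omega(z)$. The vector $g$ is either $\nabla f_t(w)$ or its component orthogonal to $z-w$, so $\|g\|\le1$. In both cases $\langle g,z-w\rangle\ge0$. Since $\langle z-w,w-u\rangle\ge0$,

$$\langle\nabla f_t(w),w-u\rangle\le\langle g,w-u\rangle\le\langle g,z-u\rangle\le5.$$

The map $s\mapsto s-\beta s^2$ is increasing for $s\le8$, so Lemma 1 proves the claim. ∎

**Lemma 3.** The choice of $w_t$ gives $\sum_E\eta_EW_Er_{t,E}=0$. The total weight of all experts, including future and expired ones, is thus constant and at most $16T^2$. Take the logarithm of one weight and use $\ln(1+s)\ge s-s^2$ for $s\ge-1/2$. ∎

**Lemma 8.** Fix a copy and a node $J$, and omit the index $i$. Write $\nu=1/(2\sqrt{|J|})$, and let $B$ be the final weight in (2). Since $1+B_{t+1}=(1+B_t)(1-\nu L\langle g_t,e_{t,J}\rangle)$,

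$$\nu L\sum_{t\in J}\langle g_t,e_{t,J}\rangle\le e^{-L}-\ln(1+B).$$

The regret bound of OGD gives $\sum_{t\in J}\langle g_t,o_t\rangle\le\sqrt{|J|}-\|S_J\|$. Hence

$$\ln B\ge-L-\nu\sum_{t\in J}\langle g_t,o_t\rangle-\nu^2|J|\ge\nu\|S_J\|-L-\tfrac34.$$

If $J$ is not calm, then $\nu\|S_J\|>3L$, and so $\ln(1+B)\ge\nu\|S_J\|/2$. Otherwise use $\ln(1+B)\ge0$. Divide by $\nu L$ and sum over nodes and copies. The terms involving $e^{-L}$ total at most $2ne^{-L}$, because $\sum_J\sqrt{|J|}\le4n$. ∎

### 5.7 Proof of Theorem 2

It suffices to analyze one SNS expert, since only $O(\log^2T)$ experts are active at a time. Each round uses two first-order queries and two projections. Node sums and stabilizers cost $O(Ld)$ operations per round.

**Corrections.** If $m_J>N$, we merge repeated indices before evaluating (1). A correction then costs $O(m_J+d\min\{m_J,N\})$. We have

$$m_J=\widetilde O(|J|\sqrt d),\qquad \min\{m_J,N\}\le m_J^{2/3}N^{1/3}=\widetilde O(|J|\,d^{1/3}).$$

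Each level has one right node per $2|J|$ rounds. All corrections together thus cost $\widetilde O(d^{4/3})$ per round.

**Block operations.** Cholesky factorization and inversion of a positive definite matrix take $O(d^\omega)$ operations by block recursion (Bunch and Hopcroft, 1974). The pool requires one further matrix product. All the means $\bar y_J^i$ are obtained from two products with the pool, with clipping in between. Forming $M$, $Q^+$ and $\tilde x$ takes a constant number of additional products and one linear solve. Every matrix has dimensions $\widetilde O(d)$.

Even when (9) fails, we have $\|\zeta_J\|_A\le24c_J\sqrt d\le\sqrt d$. The first inequality in (11) then bounds $\|Q\|$ by a polynomial in $d$ and $T$. By (4), the same is true of $\|A^+\tilde x\|=\|\nabla\Psi(0)\|$. The vector in (6) has norm at most $\|A^+\tilde x\|/\mu$, so the search ends after $O(L)$ solves.

The block operations therefore cost $\widetilde O(d^\omega)$. SNS experts exist only if $n<2T$, so each order and rate accounts for at most $\lceil T/n\rceil\le3T/n$ blocks. Since $n\ge\varepsilon d/2$, their total cost is $\widetilde O(d^{\omega-1}T)$. Each expert stores only its state and the data of one block, which is $\widetilde O(d^2)$ numbers. ∎

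## 6. Conclusion and Future Work

Against an oblivious adversary, dual adaptivity does not require quadratic time per round. The known interval regret bounds for convex, exp-concave and strongly convex losses, together with the static bound of ONS, are attainable in $\widetilde O(d^{4/3}+d^{\omega-1})$ amortized time at every horizon.

We have not reached the linear cost of OGD. The term $d^{\omega-1}$ comes from the dense operations between blocks. The term $d^{4/3}$ comes from the factor $|J|^{-1/2}$ in (9), which Step 1 needs to pay for the second-order part of the change of variables. Whether nearly linear time suffices on all intervals remains open. Our results also do not cover adaptive adversaries, finite-precision arithmetic, or the composite losses treated by Zhang et al. (2025).
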